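# A short convergence proof for iterated marginalized Bayes maps with Gaussian likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

A marginalized Bayes map updates a parameter distribution with the likelihood of one unit of a panel, and then replaces the result by a product of its marginals. Wheeler, Abkemeier and Ionides (2025) proved that, for Gaussian likelihoods and a Gaussian prior, iterating these maps concentrates the distribution at the maximum likelihood estimate. They assumed a bound on the dependence between shared and unit-specific parameters. We give a short, elementary proof that needs no such bound. The covariance is nearly constant during one pass through the panel, so the pass moves the mean approximately as a single preconditioned gradient step would. The proof covers vector parameters, every nonsingular Gaussian prior, and any fixed choice of marginals for each unit. Still in the Gaussian setting, it extends to units that favor different values of the shared parameter, and to Gaussian perturbations with covariance $o(1/m)$ at iteration $m$.

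## 1 Introduction

In a panel model, several independent units each produce a time series. Some parameters are shared by the whole panel and others belong to a single unit, so the parameter space grows with the number of units. This growth makes the maximum likelihood estimate (MLE) hard to find by Monte Carlo methods.

One route to the MLE is to apply Bayes' rule to the same data many times, as in data cloning (Lele et al., 2007). Iterated filtering does this with randomly perturbed particles, both for a single series (Ionides et al., 2015) and for panels (Bretó et al., 2020). To reduce particle depletion in large panels, Wheeler et al. (2025) added a marginalization after each unit's update. The iterates are then no longer proportional to the prior times a power of the likelihood, so their convergence needs a new argument. The main result on this question is Theorem 2 of that paper, which treats Gaussian likelihoods, and it is the theorem we reprove. Their Theorem 1, an application of Chen et al. (2025) to the particle algorithm without marginalization, is not considered here.

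The only earlier proof we know is in Appendix C of Wheeler et al. (2025). It computes the marginalized precisions and finds their exact growth rates by Cesàro averaging. It then bounds the singular values of each unit's update through a characteristic polynomial, and combines these bounds with an inductive lemma on matrix products. Because every unit's update is required to contract, the proof needs a restriction on the likelihood, which its authors suggest may be unnecessary. We ask only that a complete pass through the panel contract. This removes all four of those steps, and the restriction with them.

Two of the ideas we use are well established. A Kalman update is a gradient step preconditioned by the posterior covariance (Bertsekas, 1996; Ollivier, 2018). A cycle of small incremental steps is one full gradient step plus a second-order error (Luo, 1991; Bertsekas, 1996). Marginalizing after each update also has precedents, in the factored filter of Boyen and Koller (1998) and the decoupled Kalman filter of Puskorius and Feldkamp (1991). Vural et al. (2019) study the stability of the latter, but they keep the covariance bounded away from zero, which excludes the present setting. Our contribution is to observe that the incremental gradient argument survives marginalization, for two reasons. Marginalization preserves diagonal bounds on the covariance, and an entry that is erased on every pass has no time to grow.

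Section 2 defines the maps and states the results. Section 3 compares the two proofs and discusses the scope of ours. Appendix A contains the complete proofs, which use only elementary linear algebra and the Gaussian form of Bayes' rule.

## 2 Marginalized Bayes maps for panel models

Consider $U\ge1$ units, labeled $u\in 1{:}U$. The parameter is $\theta=(\phi,\psi_1,\dots,\psi_U)\in\mathbb R^d$, where the shared parameter $\phi$ and the unit-specific parameters $\psi_u$ may be vectors. We suppress the data from the notation and write $f_u(\phi,\psi_u)$ for the likelihood of unit $u$. The MLE $\hat\theta$ maximizes $\prod_u f_u(\phi,\psi_u)$.

For each $u$, fix a partition $\mathcal P_u$ of the $d$ coordinates into blocks. Starting from a prior density $\pi_{0,0}=\pi_0$, define, for $m\ge0$ and $u\in1{:}U$,

$$
\tilde\pi_{m,u}(\theta)\propto f_u(\phi,\psi_u)\,\pi_{m,u-1}(\theta), \tag{1}
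$$

$$
\pi_{m,u}(\theta)=\prod_{B\in\mathcal P_u}\int\tilde\pi_{m,u}(\theta)\,d\theta_{-B}. \tag{2}
$$

Here $\theta_{-B}$ denotes the coordinates outside $B$. One complete iteration leads from $\pi_m=\pi_{m,0}$ to $\pi_{m+1}=\pi_{m+1,0}=\pi_{m,U}$.

Two choices of partition occur in Wheeler et al. (2025). Their Eq. (6) separates $(\phi,\psi_u)$ from the remaining parameters. The calculation in their Appendix C starts from a diagonal prior covariance and also separates $\phi$ from $\psi_u$, which corresponds to blocks of size one. Eq. (2) includes both choices.

### 2.1 Convergence for Gaussian likelihoods

**Theorem 1.** *Suppose that each $f_u$ is proportional to a Gaussian density in $(\phi,\psi_u)$, with mean $(\phi^*,\psi_u^*)$ and positive definite precision $\Lambda_u^*$. Let $\pi_0$ be Gaussian with mean $\mu_0$ and positive definite covariance $\Sigma_0$. Then, for any fixed partitions $\mathcal P_1,\dots,\mathcal P_U$, the density $\pi_m$ defined by Eqs. (1)–(2) is Gaussian, and its mean and covariance satisfy*

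$$
\mu_m\to\hat\theta=(\phi^*,\psi_1^*,\dots,\psi_U^*),\qquad \|\Sigma_m\|_2=O(1/m).
$$

*In particular, a draw from $\pi_m$ converges in probability to the MLE.*

Appendix A gives the proof. Theorem 2 of Wheeler et al. (2025) asserts that $\mu_m\to\hat\theta$ and $\|\Sigma_m\|_2\to0$ when $\phi$ and the $\psi_u$ are scalars and, for every $u$,

$$
[\Lambda_u^*]_{1,2}^2<\frac{4\,[\Lambda_u^*]_{1,1}\,[\Lambda_u^*]_{2,2}^2\,S}{\big([\Lambda_u^*]_{2,2}+S\big)^2},\qquad S=\sum_{k=1}^U[\Lambda_k^*]_{1,1}. \tag{3}
$$

It is therefore a special case of Theorem 1. If each $(\Lambda_u^*)^{-1}$ has unit variances and correlation $\rho$, condition (3) reads $|\rho|<2\sqrt U/(U+1)$, or about $|\rho|<0.2$ for 100 units. Theorem 1 allows every $|\rho|<1$.

Iterated filtering also adds noise to the parameters. We represent this by replacing Eq. (1) with

$$
\tilde\pi_{m,u}(\theta)\propto f_u(\phi,\psi_u)\,\big(\pi_{m,u-1}*\mathcal N[0,W_{m,u}]\big)(\theta), \tag{4}
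$$

where $*$ denotes convolution and $W_{m,u}$ is positive semidefinite. The same method handles this map, even when the units disagree about the best value of $\phi$.

**Corollary 1.** *In the setting of Theorem 1, allow the mean of $f_u$ to be $(\phi_u^*,\psi_u^*)$, with $\phi_u^*$ depending on $u$. Suppose that $\|W_{m,u}\|_2=o(1/m)$ for each $u$. Then the density $\pi_m$ defined by Eqs. (4) and (2) is Gaussian, its mean converges to the MLE, and its covariance converges to zero.*

The proof is in Appendix A.1. Taking a common $\phi^*$, and $W_{m,u}$ equal to a fixed covariance matrix times $\sigma_m^2=o(1/m)$, gives Corollary 1 of Wheeler et al. (2025). Since $W_{m,u}$ may be singular and may depend on $u$, the result also covers perturbing only $(\phi,\psi_u)$ during the update for unit $u$.

## 3 Discussion

Condition (3) comes from treating the units one at a time. In the calculation of Wheeler et al. (2025), unit $u$ multiplies the error in $(\phi,\psi_u)$ by $I-K_u/m+o(1/m)$, where

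$$
K_u=\operatorname{diag}\big(S,[\Lambda_u^*]_{2,2}\big)^{-1}\Lambda_u^*.
$$

Condition (3) says exactly that $K_u+K_u^T$ is positive definite, which makes this update a Euclidean contraction for large $m$.

Our proof first adds up the first-order effects of all the units. The total is $-\Sigma_mH$, where $H$ is the precision of the full likelihood. In the norm defined by $H$, the map $I-\Sigma_mH$ is a contraction for every sufficiently small positive definite $\Sigma_m$. Rough bounds on $\Sigma_m$ therefore suffice, and we never compute a marginalized precision or its limiting form.

Like the theorem they extend, our results concern exact updates with Gaussian likelihoods and a fixed number of units. They do not address particle error or non-Gaussian likelihoods.

## References

Bertsekas, D. P. (1996). Incremental least squares methods and the extended Kalman filter. *SIAM Journal on Optimization*, 6, 807–822.

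Bhatia, R. (1997). *Matrix Analysis*. Springer.

Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. In *Uncertainty in Artificial Intelligence*, 33–42.

Bretó, C., Ionides, E. L. and King, A. A. (2020). Panel data analysis via mechanistic models. *Journal of the American Statistical Association*, 115, 1178–1188.

Chen, Y., Gerber, M., Andrieu, C. and Douc, R. (2025). Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.

Ionides, E. L., Nguyen, D., Atchadé, Y., Stoev, S. and King, A. A. (2015). Inference for dynamic and latent variable models via iterated, perturbed Bayes maps. *Proceedings of the National Academy of Sciences*, 112, 719–724.

Lele, S. R., Dennis, B. and Lutscher, F. (2007). Data cloning: easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. *Ecology Letters*, 10, 551–563.

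Luo, Z.-Q. (1991). On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks. *Neural Computation*, 3, 226–245.

Ollivier, Y. (2018). Online natural gradient as a Kalman filter. *Electronic Journal of Statistics*, 12, 2930–2961.

Puskorius, G. V. and Feldkamp, L. A. (1991). Decoupled extended Kalman filter training of feedforward layered networks. In *International Joint Conference on Neural Networks*, vol. 1, 771–777.

Vural, N. M., Ilhan, F. and Kozat, S. S. (2019). Stability of the decoupled extended Kalman filter learning algorithm in LSTM-based online learning. arXiv:1911.12258.

Wheeler, J., Abkemeier, A. J. and Ionides, E. L. (2025). Iterating marginalized Bayes maps for likelihood maximization with application to nonlinear panel models. arXiv:2511.17438.

## Appendix A: Proof of Theorem 1

For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite. Inversion reverses this order on positive definite matrices. Constants implied by $O(\cdot)$ do not depend on $m$.

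Let $H_u$ be $\Lambda_u^*$ padded with zeros to a $d\times d$ matrix. Let $E_u$ be the diagonal matrix with ones at the coordinates of $(\phi,\psi_u)$ and zeros elsewhere. Choose $0<a\le b$ so that the eigenvalues of $\Sigma_0^{-1},\Lambda_1^*,\dots,\Lambda_U^*$ all lie in $[a,b]$. Every coordinate belongs to at least one unit, so

$$
aE_u\preceq H_u\preceq bE_u,\qquad H:=\sum_{u=1}^UH_u\succeq aI.
$$

Let $\mathcal M_u$ be the map that sets to zero the entries of a matrix linking different blocks of $\mathcal P_u$. Such a map is known as a pinching (Bhatia, 1997). It fixes diagonal matrices. It also preserves $\preceq$, because it is linear and the diagonal blocks of a positive semidefinite matrix are positive semidefinite.

*Proof of Theorem 1.* Translate $\theta$ so that $\hat\theta=0$. Then $f_u\propto\exp(-\theta^TH_u\theta/2)$. Both (1) and (2) take Gaussian densities to Gaussian densities, and (2) leaves the mean unchanged. Write $\tilde\pi_{m,u}=\mathcal N[\mu_{m,u},\tilde\Sigma_{m,u}]$ and $\pi_{m,u}=\mathcal N[\mu_{m,u},\Sigma_{m,u}]$. Completing the square gives

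$$
\tilde\Sigma_{m,u}^{-1}=\Sigma_{m,u-1}^{-1}+H_u,\qquad
\Sigma_{m,u}=\mathcal M_u(\tilde\Sigma_{m,u}),\qquad
\mu_{m,u}=(I-\tilde\Sigma_{m,u}H_u)\,\mu_{m,u-1}. \tag{5}
$$

**Step 1: the covariance has order $1/m$.** Count the visits to each coordinate with the diagonal matrix $N_{m,u}=I+m\sum_{v=1}^UE_v+\sum_{v=1}^uE_v$, noting that $N_{m,U}=N_{m+1,0}$. We claim that

$$
(bN_{m,u})^{-1}\preceq\Sigma_{m,u}\preceq(aN_{m,u})^{-1}.
$$

This holds at $(0,0)$. If it holds at $(m,u-1)$, then inverting, adding $H_u$ and inverting again places $\tilde\Sigma_{m,u}$ between the bounds for $(m,u)$. These bounds are diagonal, so they still hold after applying $\mathcal M_u$. This proves the claim. For $m\ge1$ we have $mI\preceq N_{m,u}\preceq3UmI$, and hence

$$
\frac{I}{3bUm}\ \preceq\ \Sigma_{m,u},\ \tilde\Sigma_{m,u}\ \preceq\ \frac{I}{am}. \tag{6}
$$

In particular, $\|\Sigma_m\|_2=O(1/m)$.

**Step 2: the covariance is nearly constant during an iteration.** By (5) and (6), a Bayes step changes the covariance by

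$$
\tilde\Sigma_{m,u}-\Sigma_{m,u-1}=-\tilde\Sigma_{m,u}H_u\Sigma_{m,u-1}=O(m^{-2}). \tag{7}
$$

Follow one entry of the covariance matrix. If no $\mathcal M_v$ erases it, then only Bayes steps change it, so it moves by $O(m^{-2})$ during iteration $m$. If some $\mathcal M_v$ erases it, then it was zero at some point of iteration $m-1$. From that point to the end of iteration $m$ there are at most $2U$ Bayes steps, and marginalization never increases its absolute value. The entry is therefore $O(m^{-2})$ throughout iteration $m$, including in $\Sigma_m$. The two cases together give

$$
\tilde\Sigma_{m,u}=\Sigma_m+O(m^{-2}),\qquad u\in1{:}U. \tag{8}
$$

**Step 3: a complete iteration contracts the mean.** Multiply out the $U$ updates of the mean in (5). By (6), every term with two or more covariance factors is $O(m^{-2})$. Applying (8) to the terms with one such factor gives

$$
\mu_{m+1}=(I-\tilde\Sigma_{m,U}H_U)\cdots(I-\tilde\Sigma_{m,1}H_1)\,\mu_m=\big(I-\Sigma_mH+O(m^{-2})\big)\mu_m.
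$$

In terms of $z_m=H^{1/2}\mu_m$, this is

$$
z_{m+1}=\big(I-H^{1/2}\Sigma_mH^{1/2}+O(m^{-2})\big)z_m.
$$

Put $c=a/(6bU)$. By (6) and $H\succeq aI$, the eigenvalues of the symmetric matrix $H^{1/2}\Sigma_mH^{1/2}$ lie in $[2c/m,1]$ for large $m$. So, for large $m$,

$$
|z_{m+1}|_2\le\big(1-2c/m+O(m^{-2})\big)|z_m|_2\le(1-c/m)\,|z_m|_2.
$$

Since $\sum_m1/m$ diverges, $z_m\to0$, and hence $\mu_m\to0$. ∎

### A.1 Proof of Corollary 1

We repeat the three steps with errors of size $o(1/m)$. The one new ingredient is an upper bound on the covariance in the presence of noise.

*Proof.* Since $H$ is positive definite, the MLE exists and is unique. Translate it to $0$. Then $f_u\propto\exp(h_u^T\theta-\theta^TH_u\theta/2)$ for vectors $h_u$ with $\sum_uh_u=0$. All the densities are again Gaussian, with $\Sigma_{m,u}=\mathcal M_u(\tilde\Sigma_{m,u})$ and

$$
\tilde\Sigma_{m,u}^{-1}=(\Sigma_{m,u-1}+W_{m,u})^{-1}+H_u,\qquad
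\mu_{m,u}=(I-\tilde\Sigma_{m,u}H_u)\,\mu_{m,u-1}+\tilde\Sigma_{m,u}h_u. \tag{9}
$$

**Step 1.** Adding $W_{m,u}$ only increases the covariance, so the induction for the lower bound in (6) still applies.

For an upper bound, put $s_m=\|\Sigma_m\|_2$, $w_m=\max_u\|W_{m,u}\|_2$ and $g(s)=s/(1+as)$. On $[0,\infty)$ the function $g$ is increasing, and it satisfies $g(s)\le s$ and $g(s+t)\le g(s)+g(t)$. Its $k$th iterate is $g^{\circ k}(s)=s/(1+kas)$, which is at most $1/(ka)$ for $k\ge1$.

Carry the diagonal upper bound $s_mI$ through iteration $m$. The update for unit $u$ adds $w_m$ to every diagonal entry of the bound, and then applies $g$ to the entries selected by $E_u$. Marginalization preserves the bound. Thus every covariance in iteration $m$ has norm at most $s_m+Uw_m$. Moreover, $g$ is applied to each entry at least once, so

$$
s_{m+1}\le g(s_m)+Uw_m. \tag{10}
$$

Fix $\epsilon>0$ and let $t_m=\epsilon m^{-1/2}$. We have $t_m-g(t_m)\sim a\epsilon^2/m$, whereas $t_m-t_{m+1}+Uw_m=o(1/m)$. Hence there is an $m_0$ such that $g(t_m)+Uw_m\le t_{m+1}$ for all $m\ge m_0$. Induction using (10) and the subadditivity of $g$ gives

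$$
s_m\le t_m+g^{\circ(m-m_0)}(s_{m_0})=\epsilon m^{-1/2}+O(1/m),\qquad m\ge m_0.
$$

As $\epsilon$ is arbitrary, every covariance in iteration $m$ is $o(m^{-1/2})$. In particular, $\Sigma_m\to0$.

**Step 2.** Each perturbation changes the covariance by $o(1/m)$. So does each Bayes step, by the identity in (7) with $\Sigma_{m,u-1}+W_{m,u}$ in place of $\Sigma_{m,u-1}$. The entrywise argument for (8) therefore gives $\tilde\Sigma_{m,u}=\Sigma_m+o(1/m)$.

**Step 3.** Multiply out the $U$ updates of the mean in (9). Terms with two or more covariance factors are $o(1/m)$, so

$$
\mu_{m+1}=\big(I-\Sigma_mH+o(1/m)\big)\mu_m+\Sigma_m\sum_{u=1}^Uh_u+o(1/m).
$$

The sum of the $h_u$ vanishes. The eigenvalues of $H^{1/2}\Sigma_mH^{1/2}$ again lie in $[2c/m,1]$ for large $m$, so $z_m=H^{1/2}\mu_m$ satisfies

$$
|z_{m+1}|_2\le(1-c/m)\,|z_m|_2+o(1/m).
$$

For any $\epsilon>0$, the last term is eventually at most $c\epsilon/m$. From then on,

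$$
|z_{m+1}|_2-\epsilon\le(1-c/m)\big(|z_m|_2-\epsilon\big),
$$

which gives $\limsup_m|z_m|_2\le\epsilon$. Hence $\mu_m\to0$. ∎
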